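\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\xo}{x_{\textup{opt}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tod}{\xrightarrow{\ d\ }}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\quantile}{quantile}

\title{A Short Proof of Bootstrap Validity for\\ Randomized Least-Squares Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching algorithms solve large least-squares (LS) problems quickly, at the price of a random error that the user cannot observe. Lopes, Wang, and Mahoney (2018) showed that a bootstrap method bounds this error with the prescribed probability, asymptotically and in any norm, for both the Classic Sketch and the Iterative Hessian Sketch. We give a short and self-contained proof of their theorem. One exact identity covers both algorithms, and the coverage probability is obtained from the moments of the rank of the actual error among its bootstrap copies. No distribution function or quantile has to be approximated. The same argument removes their convergence assumptions on the input, and it shows that the coverage is asymptotically exact outside of trivial cases.
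\end{abstract}

\section{Introduction}

Randomized sketching replaces a tall LS problem with a much smaller one, and it is now a standard tool in numerical linear algebra~\citep{DMM,PW}. Since the resulting solution is random, it should come with a numerical statement of its accuracy. \citet{LWM}, abbreviated LWM below, proposed to obtain such a statement by resampling the rows of the sketch. Their main theorem says that the resulting error bound holds with probability at least $1-\alpha-o(1)$.

The original proof is considerably longer than this statement suggests. It treats the one-shot and iterative algorithms separately, and for each of them it shows that an empirical distribution function is uniformly close to the distribution function of the error. In the iterative case, the approximation must also be uniform over the history of the algorithm.

The purpose of this paper is to show that these steps can be avoided. Whether the bound succeeds depends only on the \emph{rank} of the actual error among the bootstrap errors. This rank is unaffected by the scale of the problem, and its limiting moments can be found by symmetry.

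\subsection{Setup and Background}

Let $A\in\R^{n\times d}$ have rank $d$, and let $b\in\R^n$. Both are deterministic, and we write $\xo:=\argmin_x\|Ax-b\|_2$. The two algorithms below approximate $\xo$ with the help of random $m\times n$ sketching matrices.

\paragraph{Classic Sketch (CS).} For a matrix $M\in\R^{m\times n}$, put
\begin{equation}\label{eqn:cs}
x(M):=\argmin_{x\in\R^d}\|M(Ax-b)\|_2.
\end{equation}
The output of CS is $\tilde x:=x(S)$, where $S$ is a sketching matrix.

\paragraph{Iterative Hessian Sketch (IHS).} One step from a point $y\in\R^d$ is given by
\begin{equation}\label{eqn:ihs}
x(M):=\argmin_{x\in\R^d}\Big\{\tfrac12\|MA(x-y)\|_2^2+\big\langle A^\top(Ay-b),\,x\big\rangle\Big\}.
\end{equation}
Starting from any $\hat x_0$, the iterate $\hat x_i$ is obtained by taking $y=\hat x_{i-1}$ and $M=S_i$, where $S_1,\dots,S_t$ are independent copies of $S$. The output is $\hat x_t$. The Hessian Sketch is the case $t=1$, $\hat x_0=0$.

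\paragraph{Remark.} If the entries of $S$ are discrete, or if its rows are resampled, then $MA$ may be rank deficient, and \eqref{eqn:cs} and \eqref{eqn:ihs} do not define a vector. In that event, we let $x(M)\in\R^d$ be given by any fixed measurable rule applied to the data of the minimization, such as the use of a pseudoinverse. The choice plays no role below.

\subsection{Problem Formulation}

Fix a norm $\|\cdot\|_\circ$ on $\R^d$ and a number $\alpha\in(0,1)$. The method of LWM, recalled in Section~\ref{sec:method}, returns an estimate $\tilde\ve(\alpha)$ for CS and an estimate $\hat\ve_t(\alpha)$ for IHS. The task is to show that each of the events
\[
\|\tilde x-\xo\|_\circ\le\tilde\ve(\alpha)\qquad\text{and}\qquad\|\hat x_t-\xo\|_\circ\le\hat\ve_t(\alpha)
\]
has probability at least $1-\alpha-o(1)$ under the joint law of the sketches and the resampling.

\subsection{Main Contributions}

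Our contribution is a simpler proof of Theorem~1 of LWM. To our knowledge, theirs is the only earlier proof of the full statement. It consists of two propositions and five lemmas. These rely on ordinary and conditional forms of the Lindeberg theorem and of the delta method, moment bounds for quadratic forms from random matrix theory, a theorem on uniform convergence over convex sets, P\'olya's theorem, and the Dvoretzky--Kiefer--Wolfowitz inequality.

The proof here consists of one proposition and two elementary lemmas, and it uses none of those results. The savings have three sources.
\begin{enumerate}
\item \textbf{One identity for both algorithms.} The errors of CS and of an IHS step are the same linear function of a vector $v\in\R^n$. Only the meaning of $v$ differs.
\item \textbf{Uniformity from compactness.} Once a scale factor is removed, the limiting behavior is governed by two $d\times d$ matrices that range over compact sets. This takes care of the earlier IHS iterates, and it makes convergence assumptions on $(A,b)$ unnecessary.
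\item \textbf{Moments of the rank.} The $k$th moment of the normalized rank is essentially the probability that the actual error exceeds $k$ bootstrap errors, which tends to $1/(k+1)$. Thus, ordinary weak convergence of finitely many variables is all that is needed.
\end{enumerate}

\subsection{Related work}

The closest result after LWM is that of \citet{NKK}, who extend the CS theory to ridge regression and obtain asymptotically exact coverage in the Euclidean norm. Up to normalization, their linear term is the vector $\xi_i$ used below. They assume that its covariance has a non-zero limit and, like LWM, they pass through conditional Gaussian limits and uniform approximation of distribution functions. Bootstrap error estimates for randomized Newton methods are developed by \citet{CL}. Orthonormal coordinates, normalized residuals, and subsequences are used by \citet{WZD} to obtain normal approximations for sketched LS solutions without convergence of the inputs, under a bounded condition number. We use the same devices.

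The probabilistic ingredients also have a long history. The bootstrap for means and for regression was analyzed by \citet{BF} and \citet{Freedman}, and our Lemma~\ref{lem:clt} is a triangular-array form of the classical result for means. The description of bootstrap consistency through the joint limit of a statistic and finitely many replicates is developed by \citet{BK}, following an idea of \citet{Hoeffding}, and it also underlies the method of \citet{Lam}. The last step in the proof of Lemma~\ref{lem:clt} appears in \citet{BK}. The study of bootstrap coverage through ranks goes back at least to \citet{Hall}, with general bounds given recently by \citet{PK} and \citet{Huang}. In particular, Remark~1 of \citet{PK} points out the relevance of the moments $1/(k+1)$. What we add is a way of combining these ideas that settles CS and IHS together. No result from these papers is assumed.

\paragraph{Notation.} The symbol $\quantile(c_1,\dots,c_B;1-\alpha)$ stands for the $\lceil(1-\alpha)B\rceil$th smallest of the numbers $c_1,\dots,c_B$, counted with multiplicity. This agrees with the definition in LWM. We write $\|\cdot\|_F$ for the Frobenius norm, $\ii$ for the imaginary unit, and $\tod$ for convergence in distribution. The rows of $\sqrt m\,S$, viewed as column vectors, are $s_1,\dots,s_m\in\R^n$.

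\section{Method}\label{sec:method}

Algorithms 1 and 2 of LWM can be written as a single procedure. For CS, let $x(\cdot)$ be the map~\eqref{eqn:cs}. For IHS, let it be the map~\eqref{eqn:ihs} with $y=\hat x_{t-1}$, and let $S$ stand for $S_t$.

\begin{alg}[Error estimate for CS or IHS]\label{alg:boot}
Independently for $l=1,\dots,B$:
\begin{enumerate}
\item Form $S^{(l)}$ by drawing $m$ rows of $S$ uniformly with replacement.
\item Compute $\ve_l^*:=\|x(S^{(l)})-x(S)\|_\circ$.
\end{enumerate}
Return $\quantile(\ve_1^*,\dots,\ve_B^*;1-\alpha)$, which is called $\tilde\ve(\alpha)$ for CS and $\hat\ve_t(\alpha)$ for IHS.
\end{alg}

In an implementation, one resamples the rows of $SA$ (and of $Sb$, for CS), which gives the same output.

\paragraph{Interpretation of Algorithm~\ref{alg:boot}.} The returned value bounds the actual error exactly when fewer than $(1-\alpha)B$ of the $\ve_l^*$ lie strictly below that error. We will see that for large $m$, the actual error and any fixed number of the $\ve_l^*$ behave like independent draws from one continuous law. That law depends on the input, but the distribution of the ranks does not.

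\section{Main Result}\label{sec:main}

\paragraph{Asymptotics.} We work in the regime of LWM. The dimension $d$ is fixed, while $m=m(n)$ and $B=B(n)$ tend to infinity with $n$, at arbitrary rates. The objects $A$, $b$, $\hat x_0$, and $t\ge1$ may depend on $n$ in any manner. Our only assumption is their Assumption~2.

\paragraph{Assumption S.} \emph{The entries of $\sqrt m\,S$ are i.i.d.\ copies of a random variable $\zeta$ whose law does not depend on $n$, with $\E[\zeta]=0$, $\E[\zeta^2]=1$, $\kappa:=\E[\zeta^4]>1$, and $\E[\zeta^8]<\infty$.}

\begin{theorem}\label{thm:main}
Fix a norm $\|\cdot\|_\circ$ on $\R^d$ and a number $\alpha\in(0,1)$, and let Assumption~S hold. Then there are positive numbers $\delta_n\to0$, not depending on $A$, $b$, $\hat x_0$, or $t$, such that for every $n$,
\begin{align}
\P\big(\|\tilde x-\xo\|_\circ\le\tilde\ve(\alpha)\big)&\ \ge\ 1-\alpha-\delta_n,\label{eqn:thmcs}\\
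\P\big(\|\hat x_t-\xo\|_\circ\le\hat\ve_t(\alpha)\big)&\ \ge\ 1-\alpha-\delta_n.\label{eqn:thmihs}
\end{align}
More precisely, the first probability is within $\delta_n$ of $1-\alpha\,1\{A\xo\ne b\}$, and the second is within $\delta_n$ of $1-\alpha\,\P(\hat x_{t-1}\ne\xo)$.
\end{theorem}

\paragraph{Remarks.} Theorem~1 of LWM asserts \eqref{eqn:thmcs} and \eqref{eqn:thmihs} for sequences of inputs that also satisfy their Assumption~1. That assumption asks $\frac1nA^\top A$ and $\frac1nA^\top b$ to converge at the rate $o(m^{-1/2})$, the former to a positive definite limit. It also asks that $n^{-2}\sum_j(a_j^\top Ca_j+b_jc^\top a_j)^2$ converge for every fixed matrix $C$ and vector $c$, where the $a_j$ are the rows of $A$. Hence their theorem is a special case of Theorem~\ref{thm:main}.

Removing the scale of the problem matters even under Assumption~1. For example, take $d=1$, $A=\sqrt n\,e_1$, and $b=\beta_n\sqrt n\,e_2$, with $e_1,e_2$ standard basis vectors and $\beta_n>0$. The three quantities above equal $1$, $0$, and $C^2$, so the assumption holds. On the other hand,
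\[
\frac{\sqrt m\,(\tilde x-\xo)}{\beta_n}=\frac{m^{-1/2}\sum_i s_{i,1}s_{i,2}}{m^{-1}\sum_i s_{i,1}^2}\tod N(0,1).
\]
If $\beta_n\to\infty$, then $\sqrt m(\tilde x-\xo)$ has no limit in distribution. So the Gaussian limit used in Appendix~B of LWM requires a further condition on the residual. Theorem~\ref{thm:main} shows that their conclusion is nevertheless true as stated.

\section{Conclusion}

The validity of bootstrap error estimates for CS and IHS follows from an exact error formula, a joint limit for finitely many sample means, and the symmetry of ranks. The resulting guarantee is uniform over all full-rank inputs, however coherent or ill-conditioned they are. As in the original theorem, $d$ is fixed, the rows of the sketch are independent, and no rate is given for $\delta_n$.

\appendix

\section*{Outline of Appendices}

Appendix~\ref{app:high} proves Theorem~\ref{thm:main} for both algorithms, using two lemmas that are proved in Appendix~\ref{app:lemmas}. Besides elementary inequalities, we use three textbook facts; see \citet[Chapter~2]{Vaart} for the first two.
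\begin{itemize}
\item \emph{L\'evy's continuity theorem.} If the characteristic functions of $V_n$ converge pointwise to that of $V$, then $V_n\tod V$.
\item \emph{The continuous mapping theorem, in Slutsky's form.} If $V_n\tod V$, if $C_n$ tends in probability to a constant $C$, and if a measurable function $f$ is almost surely continuous at $(V,C)$, then $f(V_n,C_n)\tod f(V,C)$.
\item \emph{The Weierstrass theorem.} Polynomials are dense in $C[0,1]$. Hence, for $[0,1]$-valued random variables, convergence of all moments implies convergence in distribution.
\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{High-level proof of the bounds~\eqref{eqn:thmcs} and~\eqref{eqn:thmihs}}\label{app:high}

By an \emph{instance}, we mean either a CS problem $(A,b)$, or a single IHS step $(A,b,y)$ from a deterministic point $y$. For each instance, define
\[
v:=\begin{cases}b-A\xo&\text{for CS},\\ A(y-\xo)&\text{for IHS},\end{cases}
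\]
as well as the actual error and the coverage probability
\[
\ve_0:=\|x(S)-\xo\|_\circ,\qquad \pi:=\P\big(\ve_0\le\quantile(\ve_1^*,\dots,\ve_B^*;1-\alpha)\big).
\]
Let $\Delta_n$ be the supremum of $\big|\pi-(1-\alpha\,1\{v\ne0\})\big|$ over all instances with $n$ rows. Proposition~\ref{prop:main} below shows that $\Delta_n\to0$, and we take $\delta_n:=\Delta_n+1/n$.

The claims about CS are then immediate. For IHS, the iterate $\hat x_{t-1}$ is independent of $S_t$ and the resampling indices. So, given $\hat x_{t-1}=y$, the event in~\eqref{eqn:thmihs} has the probability $\pi$ of the instance $(A,b,y)$. Since $A$ has rank $d$, this is within $\Delta_n$ of $1-\alpha\,1\{y\ne\xo\}$. Averaging over $y$ proves the theorem.\qed

\begin{proposition}\label{prop:main}
Under the conditions of Theorem~\ref{thm:main}, we have $\Delta_n\to0$.
\end{proposition}

\begin{proof}
If the claim fails, then along some subsequence of $n$ there are instances for which $|\pi-(1-\alpha\,1\{v\ne0\})|$ stays bounded away from zero. We may assume that either $v=0$ for all of them, or $v\ne0$ for all of them. We will find a further subsequence along which this difference tends to zero. Dependence on $n$ is suppressed in the notation.

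\medskip\noindent\textbf{Step 1: An exact formula for the error.}
When $MA$ has rank $d$, both algorithms satisfy
\begin{equation}\label{eqn:identity}
A^\top M^\top MA\,\big(x(M)-\xo\big)=A^\top(M^\top M-I_n)\,v.
\end{equation}
For CS, the normal equations show that the left side equals $A^\top M^\top Mv$, and we have $A^\top v=0$. For IHS, the first-order condition reads $A^\top M^\top MA(x(M)-y)=-A^\top(Ay-b)=-A^\top v$, and we add $A^\top M^\top Mv$ to both sides.

Write $A=UR$, where $U^\top U=I_d$ and $R\in\R^{d\times d}$ is invertible, and write $v=\|v\|_2\,u$ for a unit vector $u$. Put $S^{(0)}:=S$, and define
\begin{align*}
\gamma&:=\|v\|_2\,\|R^{-1}\|_F, & T&:=R^{-1}/\|R^{-1}\|_F,\\
G_l&:=(S^{(l)}U)^\top(S^{(l)}U), & \xi_i&:=U^\top(s_is_i^\top-I_n)\,u.
\end{align*}
The vectors $\xi_1,\dots,\xi_m\in\R^d$ are i.i.d.\ with mean zero. Let $\bar\xi_0$ be their average, and for $l\ge1$, let $\bar\xi_l$ be their average over the $m$ indices drawn for $S^{(l)}$. Whenever $G_l$ is invertible, \eqref{eqn:identity} becomes
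\begin{equation}\label{eqn:normalized}
x(S^{(l)})-\xo=\gamma\,TG_l^{-1}\bar\xi_l.
\end{equation}

Each entry of $G_0$ is an average of the $m$ i.i.d.\ variables $(p^\top s_i)(q^\top s_i)$, where $p$ and $q$ are columns of $U$, and $\E[G_0]=I_d$. The same entry of $G_l$ is the average of a resample of these variables. By the formula for the variance of an average (applied given $S$ in the second case), every entry of $G_0-I_d$ and of $G_l-G_0$ has second moment at most $\frac1m\E[(p^\top s_1)^2(q^\top s_1)^2]$. This is $\mathcal O(1/m)$ by Lemma~\ref{lem:moments}, and so
\begin{equation}\label{eqn:gram}
G_l\to I_d\quad\text{in probability, for each fixed }l\ge0.
\end{equation}
If $v=0$, then \eqref{eqn:normalized} and \eqref{eqn:gram} give $\P(\ve_0=0)\to1$, and hence $\pi\to1$, as required. From now on, suppose that $v\ne0$, so that $\gamma>0$.

\medskip\noindent\textbf{Step 2: The actual error and $k$ bootstrap errors.}
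For a unit vector $w\in\R^d$, the variable $w^\top\xi_1$ is the centered version of $(p^\top s_1)(q^\top s_1)$ with the unit vectors $p=Uw$ and $q=u$. By Lemma~\ref{lem:moments}, its fourth moment is at most $16K$, and its variance lies in $[\lambda,\sqrt K]$. Also, $\|T\|_F=1$. By compactness, we may pass to a subsequence along which
\[
\E[\xi_1\xi_1^\top]\to\Sigma\ \text{ positive definite},\qquad T\to T_\infty\ne0.
\]

Fix $k\ge1$, and put $X_0:=\sqrt m\,\bar\xi_0$ and $X_l:=\sqrt m(\bar\xi_l-\bar\xi_0)$ for $1\le l\le k$. With probability tending to one, $G_0,\dots,G_k$ are invertible, and then \eqref{eqn:normalized} gives
\[
\tfrac{\sqrt m}{\gamma}\,\ve_0=\big\|TG_0^{-1}X_0\big\|_\circ,\qquad
\tfrac{\sqrt m}{\gamma}\,\ve_l^*=\big\|TG_l^{-1}X_l+T(G_l^{-1}-G_0^{-1})X_0\big\|_\circ.
\]
By Lemma~\ref{lem:clt}, we have $(X_0,\dots,X_k)\tod(Z_0,\dots,Z_k)$, where the $Z_l$ are i.i.d.\ $N(0,\Sigma)$. So \eqref{eqn:gram} and the continuous mapping theorem yield
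\begin{equation}\label{eqn:joint}
\tfrac{\sqrt m}{\gamma}\,(\ve_0,\ve_1^*,\dots,\ve_k^*)\tod\big(\|T_\infty Z_0\|_\circ,\dots,\|T_\infty Z_k\|_\circ\big).
\end{equation}

The variables on the right have no atoms. Indeed, the kernel of $T_\infty$ is a proper subspace, and outside of it, each level set of $z\mapsto\|T_\infty z\|_\circ$ meets every ray from the origin at most once. The level sets therefore have Lebesgue measure zero, while $Z_0$ has a density. Being i.i.d.\ and almost surely distinct, the $k+1$ variables are equally likely to be the largest, and so
\begin{equation}\label{eqn:max}
\P\Big(\ve_0>\max_{1\le l\le k}\ve_l^*\Big)\to\frac1{k+1}.
\end{equation}

\medskip\noindent\textbf{Step 3: Moments of the rank.}
Let $\rho:=\frac1B\sum_{l=1}^B1\{\ve_l^*<\ve_0\}$. By the definition of the quantile, $\pi=\P(\rho<1-\alpha)$. Expanding the $k$th power gives
\[
\E[\rho^k]=\frac1{B^k}\sum_{l_1,\dots,l_k=1}^B\P\Big(\ve_0>\max_{1\le j\le k}\ve_{l_j}^*\Big).
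\]
Given $S$, the value of $\ve_0$ is fixed and the $\ve_l^*$ are i.i.d. Hence every term with distinct indices equals the probability in~\eqref{eqn:max}. The other terms make up a fraction at most $k^2/B\to0$ of the total. Thus $\E[\rho^k]\to1/(k+1)=\int_0^1r^k\,dr$ for every $k$. By the Weierstrass theorem, $\rho$ converges in distribution to the uniform law on $[0,1]$. It follows that $\pi\to1-\alpha$, which is the desired contradiction.
\end{proof}

\subsection{Lemmas supporting the proof of Proposition~\ref{prop:main}}\label{app:lemmas}

\begin{lemma}\label{lem:moments}
Under Assumption~S, there are constants $K<\infty$ and $\lambda>0$, depending only on the law of $\zeta$, such that for all $n$ and all unit vectors $p,q\in\R^n$, the variable $Q:=(p^\top s_1)(q^\top s_1)$ satisfies
\[
\E[Q^4]\le K\qquad\text{and}\qquad\var(Q)\ge\lambda.
\]
\end{lemma}

\begin{proof}
Write $s_1=(\zeta_1,\dots,\zeta_n)$. Expand $\E[(p^\top s_1)^8]$ as a sum over $(j_1,\dots,j_8)$, and group the terms by the partition of $\{1,\dots,8\}$ that records which indices coincide. A partition with a singleton block contributes zero. By H\"older's inequality, any other partition contributes at most
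\[
\E[\zeta^8]\prod_{\text{blocks }J}\ \sum_{j=1}^n|p_j|^{|J|}\ \le\ \E[\zeta^8],
\]
since each $|J|\ge2$. Hence $\E[(p^\top s_1)^8]\le K:=8^8\,\E[\zeta^8]$. The same holds for $q$, and the Cauchy--Schwarz inequality gives $\E[Q^4]\le K$.

Next, let $D:=\frac12(pq^\top+qp^\top)$, so that $\|D\|_F^2=\frac12(1+(p^\top q)^2)\ge\frac12$ and
\[
Q-\E[Q]=\sum_jD_{jj}(\zeta_j^2-1)+2\sum_{j<j'}D_{jj'}\zeta_j\zeta_{j'}.
\]
The summands are uncorrelated, and therefore
\[
\var(Q)=(\kappa-1)\sum_jD_{jj}^2+2\sum_{j\ne j'}D_{jj'}^2\ \ge\ \tfrac12\min\{\kappa-1,2\}=:\lambda.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:clt}
For each $n$, let $\xi_1,\dots,\xi_m\in\R^d$ be i.i.d.\ with mean zero, and with a law that may depend on $n$. Suppose that $m\to\infty$, that $\E[\xi_1\xi_1^\top]\to\Sigma$, and that $\E[(w^\top\xi_1)^4]=\mathcal O(1)$ for each $w\in\R^d$. Let $\bar\xi_0$ be the sample average, and let $\bar\xi_1,\dots,\bar\xi_k$ be the averages of $k$ resamples of size $m$, drawn independently with replacement, where $k$ is fixed. Then $X_0:=\sqrt m\,\bar\xi_0$ and $X_l:=\sqrt m(\bar\xi_l-\bar\xi_0)$, $1\le l\le k$, converge jointly in distribution to $k+1$ independent $N(0,\Sigma)$ vectors.
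\end{lemma}

\begin{proof}
For any real random variable $Y$ with mean zero, and any $\sigma\ge0$,
\begin{equation}\label{eqn:taylor}
\begin{split}
\Big|\big(\E\,e^{\ii Y/\sqrt m}\big)^m-e^{-\sigma^2/2}\Big|
&\le m\,\Big|\E\,e^{\ii Y/\sqrt m}-e^{-\sigma^2/(2m)}\Big|\\
&\le\frac{|\E[Y^2]-\sigma^2|}{2}+\frac{\E|Y|^3}{6\sqrt m}+\frac{\sigma^4}{8m}.
\end{split}
\end{equation}
The first step uses the inequality $|\prod_j a_j-\prod_j a_j'|\le\sum_j|a_j-a_j'|$ for numbers in the closed unit disk. The second uses the Taylor bounds $|e^{\ii r}-1-\ii r+r^2/2|\le|r|^3/6$ for real $r$, and $|e^{-r}-1+r|\le r^2/2$ for $r\ge0$.

Fix $w\in\R^d$, and put $\eta_i:=w^\top\xi_i$, $\bar\eta:=w^\top\bar\xi_0$, $\sigma^2:=w^\top\Sigma w$, and $\varphi(w):=e^{-\sigma^2/2}$. Taking $Y=\eta_1$ in~\eqref{eqn:taylor} gives $\E\,e^{\ii w^\top X_0}\to\varphi(w)$.

Now let $\E_*$ denote expectation given $\xi_1,\dots,\xi_m$, and let $Y$ be a uniform draw from the list $\eta_1-\bar\eta,\dots,\eta_m-\bar\eta$. Then $\E_*[Y]=0$, and
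\[
\hat\varphi(w):=\E_*\,e^{\ii w^\top X_1}=\big(\E_*\,e^{\ii Y/\sqrt m}\big)^m.
\]
We have $\E|Y|^3=\E|\eta_1-\bar\eta|^3\le8\,\E|\eta_1|^3=\mathcal O(1)$. Also, since $\E_*[Y^2]=\frac1m\sum_i\eta_i^2-\bar\eta^2$,
\[
\E\big|\E_*[Y^2]-\sigma^2\big|\ \le\ \sqrt{\frac{\E[\eta_1^4]}{m}}+\frac{\E[\eta_1^2]}{m}+\big|\E[\eta_1^2]-\sigma^2\big|\ \to\ 0.
\]
Applying~\eqref{eqn:taylor} under $\E_*$ and taking expectations, we obtain $\E|\hat\varphi(w)-\varphi(w)|\to0$.

Finally, $X_1,\dots,X_k$ are i.i.d.\ given the sample. So for any $w_0,\dots,w_k\in\R^d$,
\[
\E\exp\Big(\ii\sum_{l=0}^kw_l^\top X_l\Big)=\E\Big[e^{\ii w_0^\top X_0}\prod_{l=1}^k\hat\varphi(w_l)\Big]\ \to\ \prod_{l=0}^k\varphi(w_l),
\]
because replacing each $\hat\varphi(w_l)$ by $\varphi(w_l)$ changes the middle expression by at most $\sum_{l=1}^k\E|\hat\varphi(w_l)-\varphi(w_l)|$. L\'evy's continuity theorem completes the proof.
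\end{proof}

\end{document}
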